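\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{An Elementary Convergence Proof for a Stochastic Subgradient\\
Method in Distributionally Robust Non-Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the single time-scale subgradient method of G\"urb\"uzbalaban,
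Ruszczy\'nski and Zhu, which minimizes the mean--semideviation risk of a
non-convex and non-smooth loss. We give a short proof of its convergence with
probability one that works directly on the iterates. A chain rule for sums,
proved by a finite covering argument, replaces the limiting differential
inclusion and the theory needed to analyze it. We keep the original class of
losses, feasible sets, stepsizes and noise. The original statement omits two
hypotheses made in the work on which it builds: that the bias of the inner
subgradient vanishes, and that the stationary values contain no interval. We
restore them and show by examples that the statement is false without either one.
\end{abstract}

\section{Introduction}

A predictor trained on one data distribution is often used on a slightly
different one. A way to prepare for this is to minimize a risk measure of the
loss $\ell(x,D)$, where $x\in X\subset\Rb^n$ is the predictor and $D$ is the
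random data. The mean--semideviation measure \citep{OR99} with weight
$\varkappa\in[0,1]$ is the worst expected loss over a family of perturbed
distributions. It leads to the composition problem
\begin{equation}\label{problem}
\min_{x\in X}\; F(x)=f(x,h(x)),
\end{equation}
where
\[
f(x,u)=\Eb\big[\ell(x,D)+\varkappa\max\big(0,\ell(x,D)-u\big)\big],
\qquad h(x)=\Eb[\ell(x,D)].
\]

\citet{GRZ} proposed the \emph{single time-scale} (STS) method for
\eqref{problem}, for losses that are differentiable in the generalized sense of
\citet{Norkin80}. Their main result, Theorem~3, asserts that almost surely all
accumulation points are stationary, the error in tracking $h$ vanishes, and the
objective values converge.\footnote{Our comments concern the arXiv text. We have
not compared it with the later journal version.} The method descends from those of
\citet{R87,R20a} for one-level problems, and of \citet{GRW} and \citet{R20b} for
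compositions. \citet{ZGR} obtain rates for related methods in the narrower class
of weakly convex losses.

\textbf{Earlier approaches to convergence.}
The proof in \citet{GRZ} is the only one we know. It starts with a lemma on the
convexity of the multifunction that drives the recursion, and passes to a
differential inclusion by a theorem of \citet{MMM}. The chain rule on a path of
\citet{R20a} gives descent of a Lyapunov function with a non-smooth penalty for the
tracking error. A second Lyapunov function treats paths on which $x$ is constant.
For the return from paths to iterates, the reader is referred to \citet{DR} and
\citet{MMM}. Later work on one-level problems \citep{BR,BLP,Le} uses chain rules
on curves together with closed measures or the theory of \citet{BHS}, and so also
goes through continuous time. An older line of work, due to \citet{Nur},
\citet{MGN} and \citet{EN}, treats one-level methods directly, by expanding the
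objective about an accumulation point. Our argument is in that tradition.

\textbf{Contributions.}
We prove the convergence theorem without any limiting dynamics. Averaging makes
the direction of the STS method turn slowly, so over short stretches the iterates
move almost along a ray. On a ray, Norkin's definition says that all subgradients
have almost the same component in the direction of motion. This yields a chain
rule for the iterates themselves (Lemma~\ref{l:chain}). Applied to $h$, it shows
at once that the tracking error vanishes. Applied to $F$, it gives a descent
inequality, from which the rest follows. We need no convexity lemma, no
interpolated trajectories, no chain rule on curves, no penalty term and no second
Lyapunov function. Beyond the calculus needed to state the theorem, we use only the
mean value theorem and the convergence of $L^2$-bounded martingales.

Lemma~\ref{l:chain} and its use are what we believe to be new; the lemma is a
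discrete counterpart of the chain rule of \citet{R20a}. Several other ingredients
are borrowed. The condition on errors is that of \citet{KC}, the merit function
is that of \citet{R87,R20a}, and the level-crossing argument goes back to
\citet{Nur}; see also \citet{DDKL}. The linear equation for the tracking error
appears in continuous time in \citet{R20b} and \citet{GRZ}.

The statement in \citet{GRZ} needs a correction. It puts no condition on one of
the bias terms, and it lacks the Sard-type condition (A5) below. Both conditions
are present in \citet[(A5) and (A7)]{R20b}, whose proof it adapts. In
Section~\ref{s:examples} we show that the statement is false if either is left
out. With them we prove all of its conclusions, and we obtain the one on tracking
without (A5).

\section{The single time-scale (STS) method and its assumptions}

A function $\varphi:\Rb^n\to\Rb$ is \emph{generalized differentiable}, with
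\emph{generalized subdifferential} $G$, if $G$ is an upper semicontinuous
multifunction with nonempty, convex and compact values, and for every $\bar x$
\begin{equation}\label{norkin}
\sup_{v\in G(x)}\big|\varphi(x)-\varphi(\bar x)-\langle v,x-\bar x\rangle\big|
=o(\|x-\bar x\|)\quad\text{as } x\to\bar x .
\end{equation}
In particular, $G$ has a closed graph and is bounded on bounded sets. The function
$\varphi$ is locally Lipschitz, and its Clarke subdifferential is its smallest
generalized subdifferential \citep{Norkin80,MGN}. Hence Lebourg's mean value
theorem \citep[Thm.~2.3.7]{Clarke} gives, for all $x$ and $x'$,
\begin{equation}\label{mvt}
\varphi(x')-\varphi(x)=\langle v,x'-x\rangle
\quad\text{for some } x''\in[x,x'] \text{ and } v\in G(x'').
\end{equation}
The conditions on the problem are as follows.
\begin{itemize}
\item[(A1)] $X$ is a compact convex subset of $\Rb^n$.
\item[(A2)] The loss $\ell(x,D)$ is integrable for each $x$. Almost surely,
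$\ell(\cdot,D)$ is generalized differentiable with subdifferential
$\partial_x\ell(\cdot,D)$. On each compact set, the norms of its subgradients are
bounded by an integrable random variable.
\end{itemize}
By the rules for compositions and expectations
\citep[Thms.~1.6 and~23.1]{MGN}, $f$ and $h$ are generalized differentiable. We
write $\partial f$ and $\partial h$ either for their Clarke subdifferentials or
for the possibly larger expected subdifferentials of the integrands; the proof is
the same for both. Subgradients of the integrand of $f$ have the form
\begin{equation}\label{form}
\big((1+\lambda\varkappa)v,\,-\lambda\varkappa\big),\qquad
v\in\partial_x\ell(x,D),\quad \lambda\in[0,1].
\end{equation}
Thus (A2) bounds $\partial f$ on $X\times\Rb$ and $\partial h$ on $X$. We regard
all subgradients as column vectors.

The method has parameters $a,b,c>0$ and starts from $x^0\in X$, $z^0\in\Rb^n$,
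$u^0\in\Rb$. Let
\begin{equation}\label{QP}
\bar y(x,z)=\argmin_{y\in X}\Big\{\langle z,y-x\rangle+\frac c2\|y-x\|^2\Big\},
\end{equation}
which is the projection of $x-z/c$ on $X$. With $d^k=\bar y(x^k,z^k)-x^k$,
iteration $k$ reads
\begin{align}
x^{k+1}&=x^k+\tau_kd^k,\label{xk}\\
z^{k+1}&=z^k+a\tau_k\big(\tilde g_x^{k+1}+\tilde g_u^{k+1}\tilde J^{k+1}-z^k\big),
\label{zk}\\
u^{k+1}&=u^k+\tau_k\langle\tilde J^{k+1},d^k\rangle
+b\tau_k\big(\tilde h^{k+1}-u^k\big).\label{uk}
\end{align}
Here $\tilde g^{k+1}=(\tilde g_x^{k+1},\tilde g_u^{k+1})$, $\tilde h^{k+1}$ and
$\tilde J^{k+1}$ are random estimates. The iterates are adapted to a filtration
$\{\Fc_k\}$, and the following conditions hold almost surely.
\begin{itemize}
\item[(A3)] The stepsize $\tau_k\in(0,\min(1,1/a)]$ is $\Fc_k$-measurable,
$\tau_k\to0$, $\sum_k\tau_k=\infty$, and $\sum_k\Eb[\tau_k^2]<\infty$.
\item[(A4)] For some $\Fc_k$-measurable $g^{k+1}\in\partial f(x^{k+1},u^k)$ and
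$J^{k+1}\in\partial h(x^{k+1})$,
\begin{align*}
\tilde g^{k+1}&=g^{k+1}+e_g^{k+1}+\delta_g^{k+1},\\
\tilde h^{k+1}&=h(x^{k+1})+e_h^{k+1}+\delta_h^{k+1},\\
\tilde J^{k+1}&=J^{k+1}+E^{k+1}+\Delta^{k+1}.
\end{align*}
Given $\Fc_k$, the noises $e_g^{k+1}$, $e_h^{k+1}$, $E^{k+1}$ have mean zero and
second moments bounded by a constant, and $e_g^{k+1}$ is independent of $E^{k+1}$.
The biases $\delta_g^{k}$, $\delta_h^{k}$, $\Delta^{k}$ tend to zero.
\end{itemize}
The requirement $\Delta^k\to0$ is the first of the two restored hypotheses. The
measurability of $g^{k+1}$ and $J^{k+1}$ is implicit in \citet{GRZ}, where the
noise in \eqref{zk} is taken to be centered. As is customary, we take the noises
with index $k+1$ to be $\Fc_{k+1}$-measurable; Remark~\ref{r:adapted} shows that
this costs no generality.

\section{Convergence analysis}

The composition rule \citep[Thm.~1.6]{MGN} states that $F$ is generalized
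differentiable with
\[
G_F(x)=\conv\big\{g_x+g_uJ:\ g\in\partial f(x,h(x)),\ J\in\partial h(x)\big\}.
\]
With $N_X$ denoting the normal cone, the set of \emph{stationary} points is
\[
X^*=\{x\in X:\ 0\in G_F(x)+N_X(x)\}.
\]
The second restored hypothesis concerns this set.
\begin{itemize}
\item[(A5)] The set $F(X^*)\subset\Rb$ has empty interior.
\end{itemize}
Let $\eta(x,z)$ be the optimal value in \eqref{QP}. The optimality condition for
\eqref{QP} gives
\begin{equation}\label{opt}
-z^k-cd^k\in N_X(x^k+d^k),\qquad\text{and hence}\qquad
\langle z^k,d^k\rangle\le-c\|d^k\|^2 .
\end{equation}

Put $t_k=\sum_{j<k}\tau_j$. For $T>0$, let $k(T)$ be the first index $m$ with
$t_m\ge t_k+T$. We call a sequence $\{r^k\}$ \emph{negligible} if
\begin{equation}\label{negl}
\lim_{k\to\infty}\;\sup_{m>k}\;
\frac{\big\|\sum_{j=k}^{m-1}\tau_jr^j\big\|}{1+t_m-t_k}=0 .
\end{equation}
This holds if $r^k\to0$ or if $\sum_k\tau_kr^k$ converges, and it is preserved by
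linear combinations. Consider the bounded sequence
$s^k=g_x^{k+1}+g_u^{k+1}J^{k+1}$, and define $\xi^k$ and $\zeta^k$ by writing
\eqref{zk}--\eqref{uk} as
\begin{align}
z^{k+1}&=z^k+a\tau_k(s^k-z^k+\xi^k),\label{z2}\\
u^{k+1}&=u^k+\tau_k\big(\langle J^{k+1},d^k\rangle+b(h(x^k)-u^k)+\zeta^k\big).
\label{u2}
\end{align}
Two standard lemmas remove the noise.

\begin{lemma}\label{l:noise}
With probability 1, the sequences $\{\xi^k\}$ and $\{\zeta^k\}$ are negligible.
\end{lemma}
\begin{proof}
Martingale differences $\theta^k$ with uniformly bounded conditional second
moments are almost surely negligible: by (A3), the martingale
$\sum_k\tau_k\theta^k$ is bounded in $L^2$, and so it converges. Omitting the
superscript $k+1$ and writing $e_g=(e_x,e_u)$, $\delta_g=(\delta_x,\delta_u)$, we
have
\begin{align*}
\xi^k&=\big[e_x+e_uJ+g_uE+e_uE\big]
+\big[\delta_x+\delta_u(J+E+\Delta)+(g_u+e_u)\Delta\big],\\
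\zeta^k&=\big[\langle E,d^k\rangle+be_h\big]
+\big[\langle\Delta,d^k\rangle+b\delta_h+b\big(h(x^{k+1})-h(x^k)\big)\big].
\end{align*}
In each line the first bracket is such a martingale difference, by (A4) and the
boundedness of $g$, $J$ and $d^k$. The second bracket has norm $o(1)N_k$, where
$N_k=1+\|e_g\|+\|E\|$. Now $N_k-\Eb[N_k|\Fc_k]$ is another such martingale
difference, and $\Eb[N_k|\Fc_k]$ is bounded. Hence
$\sum_{j=k}^{m-1}\tau_jN_j=O(1+t_m-t_k)$, and the second brackets are negligible
too.
\end{proof}

From now on we fix a realization for which Lemma~\ref{l:noise} and (A3)--(A4)
hold. The rest of the proof is deterministic.

\begin{lemma}\label{l:filter}
If $w^{k+1}=(1-\lambda\tau_k)w^k+\tau_kr^k$, where $\lambda>0$ and $\{r^k\}$ is
negligible, then $w^k\to0$.
\end{lemma}
\begin{proof}
By taking coordinates and changing signs, it suffices to show $\limsup w^k\le0$ in
the scalar case. Fix $\eps>0$ and choose $k_0$ such that, for $k\ge k_0$, we have
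$\lambda\tau_k\le1$ and the supremum in \eqref{negl} is at most $\eps$. For such
$k$, the numbers $\omega^k=w^k-2\eps/\lambda$ satisfy
$\omega^{k+1}\le\max(\omega^k,0)+\tau_k(r^k-2\eps)$. Given $m>k_0$, let $k$ be the
last index in $[k_0,m)$ with $\omega^k\le0$, or $k=k_0$ if there is none. Summation
gives
\[
\omega^m\le\max(\omega^k,0)+\eps-\eps(t_m-t_k).
\]
In either case the right side is at most $\eps$ for large $m$. Thus
$\limsup w^m\le\eps+2\eps/\lambda$.
\end{proof}

Define the noiseless averages and their directions by
\begin{equation}\label{zhat}
\hat z^0=z^0,\qquad \hat z^{k+1}=\hat z^k+a\tau_k(s^k-\hat z^k),\qquad
\hat d^k=\bar y(x^k,\hat z^k)-x^k .
\end{equation}
The $\hat z^k$ are bounded, being convex combinations of $z^0$ and the $s^j$. By
\eqref{z2} and Lemma~\ref{l:filter}, $z^k-\hat z^k\to0$. Projection is
nonexpansive, so $d^k-\hat d^k\to0$ and $\|\hat d^{k+1}-\hat d^k\|\le C\tau_k$ for
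some constant $C$. Therefore the direction turns slowly:
\begin{equation}\label{slow}
\|d^j-d^i\|\le C|t_j-t_i|+o(1)\quad\text{as }\min(i,j)\to\infty .
\end{equation}
This gives the chain rule on which the proof rests.

\begin{lemma}\label{l:chain}
Let $\varphi$ have a generalized subdifferential $G$. Let $\{v^k\}$ be bounded, and
let every accumulation point of $\{(x^k,v^k)\}$ lie in the graph of $G$. Then
\[
\varphi(x^{k+1})-\varphi(x^k)=\tau_k\big(\langle v^k,d^k\rangle+r^k\big),
\]
where $\{r^k\}$ is negligible.
\end{lemma}
\begin{proof}
By \eqref{mvt}, $r^k=\langle q^k,d^k\rangle$, where $v^k+q^k$ is an element of $G$
at a point of $[x^k,x^{k+1}]$. Thus $\{q^k\}$ is bounded, and every accumulation
point $(x,q)$ of $\{(x^k,q^k)\}$ has $q\in G(x)-G(x)$. Enlarge $C$ in \eqref{slow}
so that it bounds $1$, $\|d^k\|$ and $\|q^k\|$, and fix $\eps\in(0,1/2)$.

Let $\bar x\in X$. Subtracting two instances of \eqref{norkin} gives
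$\langle q,x-\bar x\rangle=o(\|x-\bar x\|)$, uniformly in $q\in G(x)-G(x)$. So
there is $\mu=\mu(\bar x)\in(0,\eps^2]$ such that
$|\langle q,x-\bar x\rangle|<\eps^2\mu$ for all these $q$ whenever
$\|x-\bar x\|\le2C\mu$. It follows that, for all large $j$,
\begin{equation}\label{local}
\|x^j-\bar x\|\le2C\mu\quad\Longrightarrow\quad
|\langle q^j,x^j-\bar x\rangle|<\eps^2\mu ,
\end{equation}
since otherwise an accumulation point would violate the choice of $\mu$.

Cover $X$ by finitely many open balls with centers $\bar x$ and radii
$\eps^2\mu(\bar x)$. Choose $k_0$ so that, from $k_0$ on, the term $o(1)$ in
\eqref{slow} is at most $\eps^2$, and both \eqref{local} and
$\tau_j\le\eps\mu(\bar x)$ hold for each of these centers.

Let $k\ge k_0$, and take a center with $\|x^k-\bar x\|<\eps^2\mu$. For $j$ in the
block $k\le j<k(\mu)$ we have $t_j-t_k<\mu$, hence $\|x^j-\bar x\|\le2C\mu$. Also,
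\[
(t_j-t_k)\,d^j=(x^j-\bar x)+(\bar x-x^k)+\sum_{i=k}^{j-1}\tau_i(d^j-d^i).
\]
Take the inner product with $q^j$ and use \eqref{local} and \eqref{slow}:
\[
(t_j-t_k)\,|r^j|\le\eps^2\mu+C\eps^2\mu+C\mu(C\mu+\eps^2)\le4C^2\eps^2\mu .
\]
Thus $|r^j|\le4C^2\eps$ once $t_j-t_k\ge\eps\mu$. The earlier indices of the block
have total stepsize at most $2\eps\mu$, and for them $|r^j|\le C^2$. Hence
\[
\sum_{j=k}^{k(\mu)-1}\tau_j|r^j|\le6C^2\eps\,\big(t_{k(\mu)}-t_k\big).
\]
Start a new block at $k(\mu)$, with its own center, and continue in this way. Each
block has total stepsize at most $2\eps^2<1$. Therefore
$\sum_{j=k}^{m-1}\tau_j|r^j|\le6C^2\eps\,(1+t_m-t_k)$ for all $m>k\ge k_0$, which
proves \eqref{negl}.
\end{proof}

\begin{theorem}\label{t:main}
Under {\rm(A1)--(A4)}, with probability 1, $u^k-h(x^k)\to0$ and $\{x^k\}$ has an
accumulation point in $X^*$. If {\rm(A5)} also holds, then with probability 1 all
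accumulation points of $\{x^k\}$ lie in $X^*$ and $\{F(x^k)\}$ converges.
\end{theorem}
\begin{proof}
\emph{Step 1: Tracking the Inner Function.}
Apply Lemma~\ref{l:chain} to $h$ with $v^k=J^{k+1}$, and subtract the result from
\eqref{u2}. The error $w^k=u^k-h(x^k)$ satisfies
\[
w^{k+1}=(1-b\tau_k)w^k+\tau_k(\zeta^k-r^k),
\]
so $w^k\to0$ by Lemma~\ref{l:filter}. The sequences $\{g^k\}$ and $\{J^k\}$ are
bounded, and $\partial f$ and $\partial h$ have closed graphs. Consequently, every
accumulation point of $\{(x^k,s^k)\}$ lies in the graph of $G_F$.

\emph{Step 2: Descent Along the Iterates.}
Put $\eta_k=\eta(x^k,\hat z^k)$ and consider the bounded sequence
\[
W_k=F(x^k)-\eta_k/a .
\]
The point $x^{k+1}+\hat d^{k+1}=x^k+\hat d^{k+1}+\tau_kd^k$ is optimal in the
problem defining $\eta_{k+1}$ and feasible in the one defining $\eta_k$. Since
$\hat z^k=z^k+o(1)$ and $\hat d^{k+1}=d^k+o(1)$, we obtain
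\begin{align*}
\eta_k-\eta_{k+1}
&\le\langle\hat z^k-\hat z^{k+1},\hat d^{k+1}\rangle
 +\tau_k\langle\hat z^k+c\hat d^{k+1},d^k\rangle+\tfrac c2\tau_k^2\|d^k\|^2\\
&=\tau_k\big(a\langle z^k-s^k,d^k\rangle+\langle z^k,d^k\rangle
 +c\|d^k\|^2+o(1)\big)\\
&\le a\tau_k\big(-\langle s^k,d^k\rangle-c\|d^k\|^2+o(1)\big),
\end{align*}
where the last line uses \eqref{opt} twice. By Step~1, Lemma~\ref{l:chain} applies
to $F$ with $v^k=s^k$. The terms $\langle s^k,d^k\rangle$ then cancel in
$W_{k+1}-W_k$. Summing, we find $\eps_k\to0$ such that, for all large $k$ and all
$m>k$,
\begin{equation}\label{descent}
W_m-W_k+c\sum_{j=k}^{m-1}\tau_j\|d^j\|^2\le\eps_k\,(1+t_m-t_k).
\end{equation}

\emph{Step 3: Accumulation Points.}
We first prove the following claim. \emph{Suppose that, along an infinite set
$\Kc$ of indices,
\begin{equation}\label{stall}
x^k\to\bar x\qquad\text{and}\qquad
\liminf_{k\in\Kc}\,\big(W_{k(T)}-W_k\big)\ge0\quad\text{for every }T>0 .
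\end{equation}
Then $\bar x\in X^*$, and $W_k\to F(\bar x)$ along $\Kc$.}

Fix $T$, let $k\to\infty$ in $\Kc$, and let $j$ range over the window
$k\le j<k(T)$. By \eqref{descent} and \eqref{stall},
$\sum_j\tau_j\|d^j\|^2\to0$. This forces $\max_j\|d^j\|\to0$. Indeed, if
$\|d^j\|\ge2\eps$ and $k$ is large, then \eqref{slow} gives $\|d^i\|\ge\eps$ for
$|t_i-t_j|\le\eps/(2C)$, and the sum is at least
$\eps^2\min(T,\eps/(2C))-o(1)$. Hence $x^j\to\bar x$ uniformly in the window.
Moreover $\hat d^k\to0$, so $\eta_k\to0$ and $W_k\to F(\bar x)$.

The set $M=G_F(\bar x)+N_X(\bar x)$ is closed and convex. Over the windows, the
bounded vectors $s^j$ accumulate only in $G_F(\bar x)$, by Step~1. The bounded
vectors $-\hat z^j$ accumulate only in $N_X(\bar x)$, by \eqref{opt} and the
closedness of the graph of $N_X$. So $\max_j\dist(s^j-\hat z^j,M)\to0$. By
convexity, the weighted average of the vectors $s^j-\hat z^j$ approaches $M$ as
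well. By \eqref{zhat}, this average telescopes:
\[
\frac{1}{t_{k(T)}-t_k}\sum_j\tau_j(s^j-\hat z^j)
=\frac{\hat z^{k(T)}-\hat z^k}{a\,(t_{k(T)}-t_k)} .
\]
Thus $\dist(0,M)\le2\sup_i\|\hat z^i\|/(aT)$. As $T$ is arbitrary, $0\in M$, and
the claim is proved.

Suppose now that $\{W_k\}$ converges. Then every convergent subsequence of
$\{x^k\}$ satisfies \eqref{stall}. So every accumulation point $\bar x$ is
stationary and has $F(\bar x)=\lim W_k$. Since $X$ is compact,
$F(x^k)\to\lim W_k$.

Suppose instead that $\{W_k\}$ does not converge, and take any
$\liminf W_k<\alpha<\alpha'<\limsup W_k$. There are infinitely many $k$, each with
an index $m>k$, such that
\[
W_k\le\alpha<W_j\quad\text{for }k<j\le m,\qquad W_m>\alpha' .
\]
Along these $k$, inequality \eqref{descent} gives $\alpha<W_{k+1}\le W_k+2\eps_k$,
so $W_k\to\alpha$. It also gives $\alpha'-\alpha\le\eps_k(1+t_m-t_k)$, so
$t_m-t_k\to\infty$. For each $T$ we therefore have, eventually, $k(T)\le m$ and
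$W_{k(T)}>\alpha\ge W_k$. A subsequence thus satisfies \eqref{stall}, and the
claim yields an accumulation point $\bar x\in X^*$ with $F(\bar x)=\alpha$. Hence
$F(X^*)$ contains the interval $(\liminf W_k,\limsup W_k)$.

In both cases there is a stationary accumulation point, and (A5) excludes the
second case.
\end{proof}

\begin{remark}\label{r:adapted}
In \citet{GRZ}, $\Fc_k$ is generated by the iterates alone, so the individual
noises need not be adapted. Lemma~\ref{l:noise} remains true. By \eqref{z2},
$\xi^k$ is $\Fc_{k+1}$-measurable, and we found
$\|\xi^k-\theta^k\|\le\beta_kN_k$, where $\theta^k$ is the first bracket and
$\beta_k\to0$. Hence
\[
\big\|\mathbf 1_{\{\beta_k\le1\}}\xi^k-\theta^k\big\|
\le\min(1,\beta_k)\big(N_k+\|\theta^k\|\big).
\]
Let $p_k$, $\bar\theta^k$, $\bar\beta_k^2$ and $\bar N_k^2$ be the conditional
expectations, given $\Fc_{k+1}$, of $\mathbf 1_{\{\beta_k\le1\}}$, $\theta^k$,
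$\min(1,\beta_k)^2$ and $(N_k+\|\theta^k\|)^2$. The Cauchy--Schwarz inequality gives
$\|p_k\xi^k-\bar\theta^k\|\le\bar\beta_k\bar N_k$ and $\|\bar\theta^k\|\le\bar N_k$.
If uniformly bounded variables $Y_k$ tend to zero a.s., so do
$\Eb[Y_k|\Fc_{k+1}]$ \citep[Sec.~4.6]{Durrett}. Thus $p_k\to1$, $\bar\beta_k\to0$,
and $\|\xi^k-\bar\theta^k\|=o(1)\bar N_k$. The proof of the lemma now applies to the
adapted pair $\bar\theta^k,\bar N_k$. The same argument works for $\zeta^k$.
\end{remark}

\section{Counterexamples}\label{s:examples}

In this section we show that neither restored hypothesis can be dropped. Both
examples have no noise, and a $C^1$ loss $\ell(x)$ that does not depend on $D$. By
\eqref{form}, we then have $F=\ell$, $G_F(x)=\{\nabla\ell(x)\}$ and
$s^k=\nabla\ell(x^{k+1})$.

\subsection{A bias that does not vanish}

Let $X=[-1,1]$, $\ell(x)=x$, $\varkappa=1$ and $x^0=z^0=u^0=0$. Take
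$g^{k}=(2,-1)\in\partial f(0,0)$ and $J^k=\Delta^k=1$, with all other errors zero.
Then $\tilde g^k_x+\tilde g^k_u\tilde J^k=0$, and the method stays at $0$, while
$X^*=\{-1\}$. All of (A1)--(A5) hold, except for $\Delta^k\to0$.

\subsection{An interval of stationary values}

We construct a run that satisfies (A1)--(A4), has a non-stationary accumulation
point, and along which $F(x^k)$ does not converge. The iterates repeatedly climb
along a curve of critical points, pushed by a vanishing bias, and slide back down
by another route. \citet{RZ} exhibits similar failures for the plain subgradient
method on path-differentiable functions.

\citet{Whitney} constructed a $C^1$ function $\phi:\Rb^2\to\Rb$ and an arc $A$ on
which $\nabla\phi=0$ but $\phi$ is not constant. After affine changes of the
variables and of the values, $A$ contains $(0,0)$ and $(1,0)$, with $\phi(0,0)=0$
and $\phi(1,0)=1$. Put $\psi(t)=4t^3-3t^4$, so that $\psi'(t)=12t^2(1-t)$, and
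define on $\Rb^3$
\[
\ell(x)=\big(1-\psi(x_3)\big)\phi(x_1,x_2)+\psi(x_3)\psi(x_1).
\]
The gradient of $\ell$ vanishes on $A\times\{0\}$ and on the two segments
$\{0,1\}\times\{0\}\times[0,1]$. So a continuous path of critical points joins
$P_0=(0,0,1)$, where $\ell=0$, to $P_1=(1,0,1)$, where $\ell=1$. On the segment
$[P_0,P_1]$ we have $\nabla\ell(x)=(\psi'(x_1),0,0)$.

Let $a=b=1$ and $c=6$, with any $\varkappa$. For a smooth curve $\gamma$, define the
residual
\[
R=6\ddot\gamma+6\dot\gamma+\nabla\ell(\gamma).
\]
The function $\sigma(t)=1/(1+e^t)$ satisfies
$\ddot\sigma+\dot\sigma=-2\sigma^2(1-\sigma)$. Hence the curve $(\sigma(t),0,1)$,
which runs from $P_1$ to $P_0$, has zero residual. For $i=1,2,\dots$ we form two
smooth pieces, each constant near its ends.
\begin{itemize}
\item The $i$th descent follows $(\sigma(t),0,1)$ on $[-i,i]$. On the two adjacent
unit intervals, a fixed smooth cutoff joins it to the constants $P_1$ and $P_0$.
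\item The $i$th ascent goes from $P_0$ to $P_1$ within distance $1/i$ of the path of
critical points. It is slowed down until its first three derivatives have norm at
most $1/i$.
\end{itemize}
The residuals of both pieces tend to zero uniformly as $i\to\infty$. Concatenating
all pieces gives a smooth curve $\gamma:[0,\infty)\to\Rb^3$, bounded together with
its first three derivatives, with $R(t)\to0$.

Set $\tau_k=1/(k+1)$, $x^k=\gamma(t_k)$, $d^k=(x^{k+1}-x^k)/\tau_k$ and $z^k=-6d^k$.
Let $X$ be a closed ball whose interior contains $\gamma$ and all points $x^k+d^k$.
Then $\bar y(x^k,z^k)=x^k+d^k$, so \eqref{xk} holds. Since $\tau_{k+1}/\tau_k\to1$,
Taylor's formula at $t_{k+1}$ gives
\[
z^k+\frac{z^{k+1}-z^k}{\tau_k}
=-6\dot\gamma(t_{k+1})-6\ddot\gamma(t_{k+1})+o(1)=\nabla\ell(x^{k+1})+o(1).
\]
Take the last term $o(1)$ as the $x$-part of $\delta_g^{k+1}$, let all other errors
be zero, and define $u^k$ by \eqref{uk}. Then \eqref{zk} holds, and we have a run
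of the STS method satisfying (A1)--(A4). Every point of $[P_0,P_1]$ is an
accumulation point of $\{x^k\}$. The midpoint is interior to $X$ and has gradient
$(3/2,0,0)$, so it is not stationary. Finally, $\{F(x^k)\}$ accumulates at both $0$
and $1$.

\begin{thebibliography}{99}\small

\bibitem[Bena\"im et~al.(2005)]{BHS}
M.~Bena\"im, J.~Hofbauer, and S.~Sorin. Stochastic approximations and differential
inclusions. \emph{SIAM J. Control Optim.}, 44(1):328--348, 2005.

\bibitem[Bianchi and Rios-Zertuche(2021)]{BR}
P.~Bianchi and R.~Rios-Zertuche. A closed-measure approach to stochastic
approximation. arXiv:2112.05482, 2021.

\bibitem[Bolte et~al.(2022)]{BLP}
J.~Bolte, T.~Le, and E.~Pauwels. Subgradient sampling for nonsmooth nonconvex
minimization. arXiv:2202.13744, 2022.

\bibitem[Clarke(1983)]{Clarke}
F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem[Davis et~al.(2020)]{DDKL}
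D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee. Stochastic subgradient method
converges on tame functions. \emph{Found. Comput. Math.}, 20:119--154, 2020.

\bibitem[Duchi and Ruan(2018)]{DR}
J.~C. Duchi and F.~Ruan. Stochastic methods for composite and weakly convex
optimization problems. \emph{SIAM J. Optim.}, 28(4):3229--3259, 2018.

\bibitem[Durrett(2019)]{Durrett}
R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press,
5th edition, 2019.

\bibitem[Ermoliev and Norkin(1998)]{EN}
Yu.~M. Ermoliev and V.~I. Norkin. Stochastic generalized gradient method for solving
nonconvex nonsmooth stochastic optimization problems. \emph{Cybernetics and Systems
Analysis}, 34(2):196--215, 1998.

\bibitem[Ghadimi et~al.(2020)]{GRW}
S.~Ghadimi, A.~Ruszczy\'nski, and M.~Wang. A single timescale stochastic
approximation method for nested stochastic optimization. \emph{SIAM J. Optim.},
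30(1):960--979, 2020.

\bibitem[G\"urb\"uzbalaban et~al.(2020)]{GRZ}
M.~G\"urb\"uzbalaban, A.~Ruszczy\'nski, and L.~Zhu. A stochastic subgradient method
for distributionally robust non-convex learning. arXiv:2006.04873, 2020.

\bibitem[Kushner and Clark(1978)]{KC}
H.~J. Kushner and D.~S. Clark. \emph{Stochastic Approximation Methods for
Constrained and Unconstrained Systems}. Springer, 1978.

\bibitem[Le(2023)]{Le}
T.~Le. Nonsmooth nonconvex stochastic heavy ball. arXiv:2304.13328, 2023.

\bibitem[Majewski et~al.(2018)]{MMM}
S.~Majewski, B.~Miasojedow, and E.~Moulines. Analysis of nonsmooth stochastic
approximation: the differential inclusion approach. arXiv:1805.01916, 2018.

\bibitem[Mikhalevich et~al.(1987)]{MGN}
V.~S. Mikhalevich, A.~M. Gupal, and V.~I. Norkin. \emph{Nonconvex Optimization
Methods}. Nauka, Moscow, 1987. Theorems 1.6 and 23.1 are restated in Appendix~A of
arXiv:1912.07580.

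\bibitem[Norkin(1980)]{Norkin80}
V.~I. Norkin. Generalized-differentiable functions. \emph{Cybernetics},
16(1):10--12, 1980.

\bibitem[Nurminski(1979)]{Nur}
E.~A. Nurminski. \emph{Numerical Methods for Solving Deterministic and Stochastic
Minimax Problems}. Naukova Dumka, Kiev, 1979.

\bibitem[Ogryczak and Ruszczy\'nski(1999)]{OR99}
W.~Ogryczak and A.~Ruszczy\'nski. From stochastic dominance to mean--risk models:
semideviations as risk measures. \emph{European J. Oper. Res.}, 116:33--50, 1999.

\bibitem[Rios-Zertuche(2020)]{RZ}
R.~Rios-Zertuche. Examples of pathological dynamics of the subgradient method for
Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.

\bibitem[Ruszczy\'nski(1987)]{R87}
A.~Ruszczy\'nski. A linearization method for nonsmooth stochastic programming
problems. \emph{Math. Oper. Res.}, 12(1):32--49, 1987.

\bibitem[Ruszczy\'nski(2020a)]{R20a}
A.~Ruszczy\'nski. Convergence of a stochastic subgradient method with averaging for
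nonsmooth nonconvex constrained optimization. \emph{Optim. Lett.},
14(7):1615--1625, 2020a. arXiv:1912.07580.

\bibitem[Ruszczy\'nski(2020b)]{R20b}
A.~Ruszczy\'nski. A stochastic subgradient method for nonsmooth nonconvex
multi-level composition optimization. arXiv:2001.10669, 2020b.

\bibitem[Whitney(1935)]{Whitney}
H.~Whitney. A function not constant on a connected set of critical points.
\emph{Duke Math. J.}, 1(4):514--517, 1935.

\bibitem[Zhu et~al.(2023)]{ZGR}
L.~Zhu, M.~G\"urb\"uzbalaban, and A.~Ruszczy\'nski. Distributionally robust learning
with weakly convex losses: convergence rates and finite-sample guarantees.
arXiv:2301.06619, 2023.

\end{thebibliography}

\end{document}
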